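\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{xspace}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\VPBoost}{\texttt{VPBoost}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LN}{\mathcal{L}_N}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\ared}{\mathrm{ared}}
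\newcommand{\rs}{\rho_{\rm small}}
\newcommand{\ra}{\rho_{\rm accept}}
\newcommand{\gup}{\gamma_{\rm up}}
\newcommand{\fm}{f^{(m)}}

\title{No Cauchy Point Required: A Short Convergence Proof for\\ Gradient Boosting via Variable Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\VPBoost, introduced by Chowdhary, Newman, and Verma, is a second-order boosting algorithm for weak learners that end in a linear layer. Its main guarantee is that the gradient of the training loss tends to zero. The original proof goes through trust-region theory and six auxiliary results. We replace it with three one-line inequalities and a telescoping sum. The inequalities compare the predicted reduction, the actual reduction, and the gradient with the norm of the linear weights. They show that, after finitely many stages, the regularization parameter is constant and every weak learner is accepted. The proof uses nothing deeper than Taylor's theorem and gives a stronger statement: the curvature capture assumption is unnecessary, the acceptance threshold may be zero, and the gradient norms are square-summable.
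\end{abstract}

\section{Introduction}
\label{sec:introduction}

Boosting builds an accurate predictor by adding up many small ones \citep{friedman2001}. In second-order boosting, each new term is fitted to a quadratic model of the loss \citep{chen2016}. Such a model can be misleading far from the current ensemble, so a convergent method must control the size of its updates.

\citet{cnv2026} proposed one such method, \VPBoost, for \emph{separable} weak learners, in which a nonlinear featurizer feeds a linear layer. Variable projection \citep{golub1973} gives the linear weights as the solution of a regularized linear system. A ratio test then decides whether to keep the learner and whether to regularize more heavily. Their main theorem states that, under four conditions on the weak learners, the ensembles $\fm$ and the training loss $\LN$ satisfy
\begin{equation}\label{eq:goal}
\lim_{m\to\infty}\|\nabla\LN[\fm]\|=0
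\end{equation}
whenever the acceptance threshold $\ra$ is positive. For $\ra=0$, the value they suggest in practice, they obtain \eqref{eq:goal} along a subsequence.

Their proof converts the regularization parameter into a trust-region radius and compares each weak learner with the Cauchy point, the best feasible step along the negative gradient. The featurizer generally cannot represent that step. The comparison is the longest part of the argument, and it is where a curvature assumption enters. This paper avoids the comparison by working directly with the linear system. The contributions are as follows.

\begin{itemize}
\item {\bf A Short Proof (Sections~\ref{sec:bounds} and~\ref{sec:global}):} We derive \eqref{eq:goal} from three one-line inequalities and one summation. No radius, Cauchy point, or preliminary subsequence theorem is needed.

\item {\bf A Stronger Theorem (Section~\ref{sec:global}):} The same argument covers $\ra=0$ and $\ra>0$, omits the curvature capture condition, and yields $\sum_m\|\nabla\LN[\fm]\|^2<\infty$.

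\item {\bf Rates (Section~\ref{sec:rates}):} As by-products, we obtain an explicit rate and convergence of the loss to its infimum. We also give a short proof of the superlinear rate of \citet{cnv2026}, so that all three of their convergence theorems for \VPBoost are recovered.
\end{itemize}

Section~\ref{sec:literature} reviews earlier work and identifies the ideas we borrow. Sections~\ref{sec:background} and~\ref{sec:vpboost} recall the setting and the algorithm. Section~\ref{sec:analysis} contains the complete proof of the main theorem, and Section~\ref{sec:conclusion} concludes. The appendix concerns only the supplementary results.

\subsection{Literature Review}
\label{sec:literature}

The only earlier proof of \eqref{eq:goal} for \VPBoost that we know is the original one. Our tools are standard in optimization. The contribution is to show that they suffice for this theorem, and that the update rule of \VPBoost removes the bookkeeping that usually accompanies them.

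\paragraph{The Trust-Region Proof}
\citet[Section~4 and Appendix~C]{cnv2026} follow the plan of \citet[Chapter~4]{nocedal2006}. They prove a Cauchy decrease bound, a comparison with the Cauchy point, a transfer of the decrease bound, a lower bound on the model reduction, an upper bound on the regularization parameter, and convergence along a subsequence. The full limit comes last. Two of their calculations reappear below, with proofs: the formula for the predicted reduction, and a version of their lower bound on the reduction ratio.

\paragraph{Adaptive Regularization}
\citet{ueda2014} analyze a Newton method that controls a regularization parameter in place of a step size. Measuring the model decrease, the model error, and the gradient against the step length is the usual pattern for adaptive regularization \citep{birgin2017}, and Lemma~\ref{lem:bounds} is that pattern applied to the linear weights. The closest setting to ours is the random subspace framework of \citet{cartis2022}, whose ``true iterations'' (their Definition~3.1) satisfy essentially the two conditions that we use. These methods let the regularization move in both directions, so unsuccessful iterations can recur forever and must be accounted for. In \VPBoost the parameter never decreases, so once it is bounded it is eventually constant. This mechanism is familiar from monotone backtracking \citep{beck2009}. Our closing summation is the one in Zoutendijk's theorem \citep[Theorem~3.2]{nocedal2006}.

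\paragraph{Guarantees for Related Algorithms}
\citet{grubb2011} analyze first-order boosting with weak learners that are aligned with the gradient. \citet{zozoulenko2026} obtain an $O(1/m^2)$ rate for a Newton boosting scheme whose regularization is tied to the gradient norm, assuming among other things a Lipschitz Hessian. They too bound the decrease by the regularization parameter times the squared step length. \citet{hoang2026} prove subsequential stationarity for a subspace Levenberg--Marquardt method with a line search. None of these algorithms is \VPBoost. Table~\ref{tab:comparison} therefore compares only the two analyses of \VPBoost itself.

\begin{table}[t]
\centering
\small
\begin{tabular}{lcc}
\toprule
& \citet{cnv2026} & This paper\\
\midrule
Auxiliary results leading to \eqref{eq:goal} & six & one\\
Trust-region radius and Cauchy point & used & not used\\
Curvature capture & assumed & not assumed\\
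Conclusion for $\ra>0$ & $\lim\|\nabla\LN[\fm]\|=0$ & $\sum\|\nabla\LN[\fm]\|^2<\infty$\\
Conclusion for $\ra=0$ & $\liminf\|\nabla\LN[\fm]\|=0$ & $\sum\|\nabla\LN[\fm]\|^2<\infty$\\
\bottomrule
\end{tabular}
\caption{The two convergence proofs for \VPBoost.}
\label{tab:comparison}
\end{table}

\section{Background}
\label{sec:background}

We work in the setting of \citet{cnv2026}. Fix inputs $\bx_1,\dots,\bx_N$ with targets $\by_i=y(\bx_i)$. Let $\F$ be the finite-dimensional Hilbert space of $\R^{n_{\rm target}}$-valued functions on these inputs. Its inner product and the training loss are
\[
\langle f,h\rangle=\frac1N\sum_{i=1}^N f(\bx_i)^\top h(\bx_i)
\qquad\text{and}\qquad
\LN[f]=\frac1N\sum_{i=1}^N\ell(f(\bx_i),\by_i).
\]

\begin{assumption}[Loss Regularity]\label{assump:loss}
There are constants $\kappa_{\rm low}\in\R$ and $\beta>0$ such that each function $\ell(\cdot,\by)$ is {\bf (L1)} bounded below by $\kappa_{\rm low}$, {\bf (L2)} twice continuously differentiable, and {\bf (L3)} convex, with {\bf (L4)} Hessian norm at most $\beta$ everywhere.
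\end{assumption}

Averaging over the data gives $\LN\ge\kappa_{\rm low}$ and $0\le\langle h,\nabla^2\LN[f]h\rangle\le\beta\|h\|^2$ for all $f,h\in\F$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
\LN[f+h]\le\LN[f]+\langle\nabla\LN[f],h\rangle+\tfrac{\beta}{2}\|h\|^2.
\end{equation}

\subsection{Separable Weak Learners}

A separable weak learner has the form $h(\bx)=A_{\bth}(\bx)\bw$, with a matrix-valued featurizer $A_{\bth}$ and linear weights $\bw\in\R^{n_w}$. Once $\bth$ is fixed, the featurizer is simply a linear map $A:\R^{n_w}\to\F$. Its adjoint is $A^*u=\frac1N\sum_i A_{\bth}(\bx_i)^\top u(\bx_i)$.

\subsection{A Note on Notation}

Vectors carry the Euclidean norm, functions the norm of $\F$, and linear maps the induced operator norm. A superscript $(m)$ marks the boosting stage. We drop it when only one stage is under discussion.

\section{VarPro Gradient Boosting (\VPBoost)}
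\label{sec:vpboost}

At a stage with ensemble $f$ and regularization parameter $\lambda>0$, \VPBoost trains a featurizer $A$. The training procedure plays no role in the analysis. The reduced gradient and reduced Hessian are
\[
\bg=A^*\nabla\LN[f]\qquad\text{and}\qquad\bH=A^*\nabla^2\LN[f]A\succeq0.
\]
The trial learner is $h=A\bw$, where $\bw$ is the unique solution of
\begin{equation}\label{eq:normal}
(\bH+\lambda\bI)\bw=-\bg.
\end{equation}
The reduction predicted by the second-order Taylor model of $\LN$, the actual reduction, and their ratio are
\begin{equation}\label{eq:ratio}
\pred=-\bg^\top\bw-\tfrac12\bw^\top\bH\bw,\qquad
\ared=\LN[f]-\LN[f+h],\qquad
\rho=\frac{\ared}{\pred}.
\end{equation}
Algorithm~\ref{alg:vpboost} restates Algorithm~2 of \citet{cnv2026} in this notation. If $\bw=\mathbf0$, the ratio is undefined and the stage is understood to change nothing. In particular, an ensemble with zero gradient stays fixed forever.

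\begin{algorithm}[ht]
\caption{\VPBoost \citep{cnv2026}}\label{alg:vpboost}
\begin{algorithmic}[1]
\State {\bf Inputs:} $f^{(0)}\in\F$, \ $\lambda^{(0)}\ge\lambda_{\rm low}>0$, \ $0\le\ra<\rs<1$, \ $\gup>1$
\For{$m=0,1,2,\dots$}
\State Train a featurizer $A^{(m)}$ and compute $h^{(m)}=A^{(m)}\bw^{(m)}$ and $\rho^{(m)}$ from \eqref{eq:normal} and \eqref{eq:ratio}
\State Set $f^{(m+1)}=\fm+h^{(m)}$ if $\rho^{(m)}>\ra$, and $f^{(m+1)}=\fm$ otherwise
\State Set $\lambda^{(m+1)}=\gup\lambda^{(m)}$ if $\rho^{(m)}<\rs$, and $\lambda^{(m+1)}=\lambda^{(m)}$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

\section{\VPBoost Convergence Analysis}
\label{sec:analysis}

We now prove \eqref{eq:goal}. Section~\ref{sec:assumptions} states the conditions on the featurizers, Section~\ref{sec:bounds} analyzes one stage, and Section~\ref{sec:global} sums over stages. Section~\ref{sec:rates} turns to rates.

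\subsection{Assumptions on the Featurizers}
\label{sec:assumptions}

We need two of the four conditions of \citet{cnv2026}, and we keep their labels.

\begin{assumption}[Featurizer Regularity]\label{assump:vp}
There are positive constants $\kappa_{\rm align}$, $\alpha_{\rm low}$, and $\alpha_{\rm high}$ for which every stage satisfies
\begin{itemize}[leftmargin=4em]
\item[\bf (VP1)] {\bf Gradient Alignment:} $\|\bg\|\ge\kappa_{\rm align}\|A\|\,\|\nabla\LN[f]\|$;
\item[\bf (VP3)] {\bf Bounded Featurizer:} $\alpha_{\rm low}\le\|A\|\le\alpha_{\rm high}$.
\end{itemize}
\end{assumption}

We do not assume their curvature capture condition (VP2), which asks that $\langle h,\nabla^2\LN[f]h\rangle$ be at least a fixed positive multiple of $\langle\nabla\LN[f],\nabla^2\LN[f]\nabla\LN[f]\rangle$. Their condition (VP4), that $\lambda^{(m)}\ge\lambda_{\rm low}$, is built into the algorithm. From here on, write
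\[
\kappa=\kappa_{\rm align}\alpha_{\rm low}\qquad\text{and}\qquad B=\beta\alpha_{\rm high}^2,
\]
so that $\|\bg\|\ge\kappa\|\nabla\LN[f]\|$ and $\|\bH\|\le\beta\|A\|^2\le B$.

\subsection{Bounds for a Single Stage}
\label{sec:bounds}

Everything we need to know about a stage can be expressed through $\|\bw\|$.

\begin{lemma}[The Linear Weights Control Each Stage]\label{lem:bounds}
Under Assumptions~\ref{assump:loss} and~\ref{assump:vp}, every stage satisfies
\[
\text{\rm(a)}\ \ \pred\ge\lambda\|\bw\|^2,\qquad
\text{\rm(b)}\ \ \ared\ge\pred-\tfrac B2\|\bw\|^2,\qquad
\text{\rm(c)}\ \ \kappa\|\nabla\LN[f]\|\le(B+\lambda)\|\bw\|.
\]
\end{lemma}

\begin{proof}
Recall that $\bH\succeq0$. Using \eqref{eq:normal} in the first and third lines and \eqref{eq:taylor} in the second,
\begin{align*}
\pred&=\tfrac12\bw^\top\bH\bw+\lambda\|\bw\|^2\ge\lambda\|\bw\|^2,\\
\ared&\ge-\bg^\top\bw-\tfrac\beta2\|A\bw\|^2\ge\pred-\tfrac B2\|\bw\|^2,\\
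\kappa\|\nabla\LN[f]\|&\le\|\bg\|=\|(\bH+\lambda\bI)\bw\|\le(B+\lambda)\|\bw\|.\qedhere
\end{align*}
\end{proof}

\subsection{Global Convergence of \VPBoost}
\label{sec:global}

The next theorem contains both stationarity theorems of \citet[Section~4.4]{cnv2026}.

\begin{theorem}[Global Convergence]\label{thm:main}
Under Assumptions~\ref{assump:loss} and~\ref{assump:vp}, and for any inputs of Algorithm~\ref{alg:vpboost}, including $\ra=0$,
\[
\sum_{m=0}^\infty\|\nabla\LN[\fm]\|^2<\infty.
\qquad\text{In particular,}\qquad
\lim_{m\to\infty}\|\nabla\LN[\fm]\|=0.
\]
\end{theorem}

\begin{proof}
A zero gradient stays zero, so we may assume that the gradient never vanishes. Then $\bw^{(m)}\ne\mathbf0$ by (c), and (a) and (b) give
\begin{equation}\label{eq:rho}
\rho^{(m)}\ge1-\frac{B}{2\lambda^{(m)}}.
\end{equation}
A stage with $\rho^{(m)}<\rs$ therefore has $\lambda^{(m)}<\bar\lambda\coloneqq B/(2-2\rs)$. Each such stage multiplies the regularization parameter by $\gup>1$, and no stage lowers it, so there are only finitely many of them.

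Hence, from some stage $M$ on, $\rho^{(m)}\ge\rs>\ra$: every learner is accepted, and $\lambda^{(m)}$ equals a constant $\lambda$. For $m\ge M$, (a) and (c) give
\begin{equation}\label{eq:decrease}
\LN[\fm]-\LN[f^{(m+1)}]
=\rho^{(m)}\pred^{(m)}
\ge\rs\lambda\|\bw^{(m)}\|^2
\ge\frac{\rs\lambda\kappa^2}{(B+\lambda)^2}\|\nabla\LN[\fm]\|^2.
\end{equation}
The last coefficient is a positive constant. Summed over $m\ge M$, the left side telescopes to at most $\LN[f^{(M)}]-\kappa_{\rm low}<\infty$.
\end{proof}

\subsection{Rates of Convergence}
\label{sec:rates}

The proof of the main theorem is now complete, and the remaining results are supplementary. The first follows from \eqref{eq:decrease} with no further assumptions. It does not require the loss to have a minimizer, which matters for cross-entropy.

\begin{corollary}[Explicit Rate and Optimal Loss]\label{cor:rate}
Under Assumptions~\ref{assump:loss} and~\ref{assump:vp}, set
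\[
K=\max\bigl\{0,\lceil\log_{\gup}(\bar\lambda/\lambda^{(0)})\rceil\bigr\},\qquad
\Lambda=\max\{\lambda^{(0)},\gup\bar\lambda\},\qquad
c=\frac{\rs\lambda^{(0)}\kappa^2}{(B+\Lambda)^2}.
\]
Then, for every integer $T>K$,
\[
\min_{0\le m<T}\|\nabla\LN[\fm]\|^2\le\frac{\LN[f^{(0)}]-\kappa_{\rm low}}{c\,(T-K)}.
\]
Moreover, $\LN[\fm]\to\inf_{f\in\F}\LN[f]$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

The second is the local theorem of \citet{cnv2026}. It concerns learners that approach the Newton step $h_\diamond^{(m)}=-\nabla^2\LN[\fm]^{-1}\nabla\LN[\fm]$. We state their ``asymptotic similarity'' hypothesis in the form in which their proof uses it.

\begin{theorem}[Superlinear Rate]\label{thm:superlinear}
Under Assumption~\ref{assump:loss}, suppose that the ensembles of Algorithm~\ref{alg:vpboost} converge to $f^*$, where $\nabla\LN[f^*]=0$ and $\nabla^2\LN[f^*]\succ0$. If $\|h^{(m)}-h_\diamond^{(m)}\|=o(\|h_\diamond^{(m)}\|)$, then $\|f^{(m+1)}-f^*\|=o(\|\fm-f^*\|)$.
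\end{theorem}

\begin{proof}
See Appendix~\ref{app:superlinear}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The convergence of \VPBoost can be read off from the linear system that defines its weights. That system and Taylor's theorem show that the ratio test intervenes only finitely often. Afterward, each stage lowers the loss by at least a fixed multiple of the squared gradient norm. Gradient alignment and the featurizer bounds remain hypotheses here, as they are in the original analysis. A natural next step is to determine when training a given architecture guarantees alignment.

\appendix

\section{Proofs of the Supplementary Results}

\subsection{Proof of Corollary~\ref{cor:rate}}
\label{app:rate}

The loss never increases, because an accepted learner has $\rho>0$ and $\pred>0$.

For the rate, we may assume that the first $T$ gradients are nonzero. By \eqref{eq:rho}, the $k$th stage with $\rho^{(m)}<\rs$ has $\lambda^{(m)}=\gup^{k-1}\lambda^{(0)}<\bar\lambda$. Thus there are at most $K$ such stages, and $\lambda^{(0)}\le\lambda^{(m)}\le\Lambda$ throughout. Every other stage satisfies \eqref{eq:decrease} with $\lambda=\lambda^{(m)}$, and so lowers the loss by at least $c\|\nabla\LN[\fm]\|^2$. At least $T-K$ of the first $T$ stages are of this kind. Summing over them gives the bound.

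For the last claim, we use a subsequence argument in the spirit of \citet{jones1987}; see also \citet{temlyakov2012}. If some gradient vanishes, convexity finishes the proof. Otherwise, \eqref{eq:decrease} gives $\sum_m\|\bw^{(m)}\|^2<\infty$, and hence $\sum_m\|f^{(m+1)}-\fm\|^2<\infty$ by (VP3). Fix $u\in\F$. The Cauchy--Schwarz inequality yields $\|\fm-u\|=O(\sqrt m)$. Since the harmonic series diverges, Theorem~\ref{thm:main} yields $\liminf_m\sqrt m\,\|\nabla\LN[\fm]\|=0$. By convexity,
\[
\LN[\fm]-\LN[u]\le\|\nabla\LN[\fm]\|\,\|\fm-u\|,
\]
and the right side tends to zero along a subsequence. The losses are monotone, so $\lim_m\LN[\fm]\le\LN[u]$. As $u$ was arbitrary, the limit is the infimum.\qed

\subsection{Proof of Theorem~\ref{thm:superlinear}}
\label{app:superlinear}

The argument is the classical one for steps that approach Newton steps \citep[cf.][Theorem~4.9]{nocedal2006}. Write $e=\fm-f^*$ and $S=\nabla^2\LN[f^*]$. If $e=0$ at some stage, the ensemble stays at $f^*$, so assume that this never happens.

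Since $\nabla\LN[\fm]=Se+o(\|e\|)$ and $\nabla^2\LN[\fm]\to S\succ0$, we have $h_\diamond^{(m)}=-e+o(\|e\|)$. The hypothesis then gives $h^{(m)}=-e+o(\|e\|)$. Substituting this into the predicted reduction, and expanding $\LN$ to second order at $f^*$ in the actual reduction, we obtain
\begin{align*}
\pred^{(m)}&=-\langle\nabla\LN[\fm],h^{(m)}\rangle-\tfrac12\langle h^{(m)},\nabla^2\LN[\fm]h^{(m)}\rangle=\tfrac12\langle e,Se\rangle+o(\|e\|^2),\\
\ared^{(m)}&=\LN[f^*+e]-\LN[f^*+e+h^{(m)}]=\tfrac12\langle e,Se\rangle+o(\|e\|^2).
\end{align*}
Because $S\succ0$, it follows that $\rho^{(m)}\to1>\ra$. For all large $m$ the learner is therefore accepted, and $f^{(m+1)}-f^*=e+h^{(m)}=o(\|e\|)$.\qed

\subsection{Allowing the Regularization Parameter to Decrease}

\citet{cnv2026} mention in a footnote, without analyzing it, a variant that may lower $\lambda$ after a good step. Theorem~\ref{thm:main} remains true if a stage with $\rho^{(m)}\ge\rs$ may choose any $\lambda^{(m+1)}\in[\lambda_{\rm low},\lambda^{(m)}]$.

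To see this, assume again that the gradient never vanishes. By \eqref{eq:rho}, $\lambda^{(m)}$ stays in $[\lambda_{\rm low},\Lambda]$, so at most $\log_{\gup}(\Lambda/\lambda_{\rm low})$ consecutive stages have $\rho^{(m)}<\rs$. The other stages satisfy \eqref{eq:decrease} with $\lambda=\lambda^{(m)}$, and the loss never increases, so their squared gradient norms have a finite sum. Finally, $\nabla\LN$ is $\beta$-Lipschitz, and \eqref{eq:normal} gives $\|h\|\le\alpha_{\rm high}^2\|\nabla\LN[f]\|/\lambda_{\rm low}$. One stage therefore multiplies the gradient norm by at most $1+B/\lambda_{\rm low}$. Apart from a possible initial run, each run of stages with $\rho^{(m)}<\rs$ thus contributes at most a fixed multiple of the term that precedes it, and the whole sum is finite.

\begin{thebibliography}{99}

\bibitem[Beck and Teboulle(2009)]{beck2009}
A.~Beck and M.~Teboulle.
A fast iterative shrinkage-thresholding algorithm for linear inverse problems.
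\emph{SIAM Journal on Imaging Sciences}, 2(1):183--202, 2009.

\bibitem[Birgin et~al.(2017)]{birgin2017}
E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'inez, S.~A. Santos, and Ph.~L. Toint.
Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models.
\emph{Mathematical Programming}, 163:359--368, 2017.

\bibitem[Cartis et~al.(2022)]{cartis2022}
C.~Cartis, J.~Fowkes, and Z.~Shao.
Randomised subspace methods for non-convex optimization, with applications to nonlinear least-squares.
arXiv:2211.09873, 2022.

\bibitem[Chen and Guestrin(2016)]{chen2016}
T.~Chen and C.~Guestrin.
XGBoost: A scalable tree boosting system.
In \emph{Proceedings of KDD}, pages 785--794, 2016.

\bibitem[Chowdhary et~al.(2026)]{cnv2026}
A.~Chowdhary, E.~Newman, and D.~Verma.
Boost like a (Var)Pro: Trust-region gradient boosting via variable projection.
arXiv:2603.23658, 2026.

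\bibitem[Friedman(2001)]{friedman2001}
J.~H. Friedman.
Greedy function approximation: A gradient boosting machine.
\emph{Annals of Statistics}, 29(5):1189--1232, 2001.

\bibitem[Golub and Pereyra(1973)]{golub1973}
G.~H. Golub and V.~Pereyra.
The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate.
\emph{SIAM Journal on Numerical Analysis}, 10(2):413--432, 1973.

\bibitem[Grubb and Bagnell(2011)]{grubb2011}
A.~Grubb and J.~A. Bagnell.
Generalized boosting algorithms for convex optimization.
arXiv:1105.2054, 2011.

\bibitem[Hoang and Lewis(2026)]{hoang2026}
M.~D. Hoang and T.~J. Lewis.
Adaptive hybrid subspace Levenberg--Marquardt algorithm with adequacy monitor for large-scale least squares problems.
arXiv:2608.25524, 2026.

\bibitem[Jones(1987)]{jones1987}
L.~K. Jones.
On a conjecture of Huber concerning the convergence of projection pursuit regression.
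\emph{Annals of Statistics}, 15(2):880--882, 1987.

\bibitem[Nocedal and Wright(2006)]{nocedal2006}
J.~Nocedal and S.~J. Wright.
\emph{Numerical Optimization}. Springer, second edition, 2006.

\bibitem[Temlyakov(2012)]{temlyakov2012}
V.~N. Temlyakov.
Greedy expansions in convex optimization.
arXiv:1206.0393, 2012.

\bibitem[Ueda and Yamashita(2014)]{ueda2014}
K.~Ueda and N.~Yamashita.
A regularized Newton method without line search for unconstrained optimization.
\emph{Computational Optimization and Applications}, 59:321--351, 2014.

\bibitem[Zozoulenko et~al.(2026)]{zozoulenko2026}
N.~Zozoulenko, D.~Falkowski, T.~Cass, and L.~Gonon.
Gradient regularized Newton boosting trees with global convergence.
arXiv:2605.00581, 2026.

\end{thebibliography}

\end{document}
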